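# Sharp Uniform Rates for Local Linear Conditional Distribution Estimation with Non-Markov Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local linear estimator of the conditional distribution function of a scalar response, given a covariate in a semi-metric space, for stationary ergodic data. Its known uniform rate rests on a Markov hypothesis: the response depends on the past only through the current covariate. We remove this hypothesis. Under conditional small ball bounds, a Hölder condition and regularity conditions on the weights, the almost complete rate, uniform in both arguments, gains one term. This term is a truncated Maxwell–Woodroofe series, and it vanishes in the Markov case. For Hölder exponents at most one, the series plus the rate for independent data is the minimax almost complete rate, for every small ball function and every concave dependence profile. A stabilized estimator with a data-driven bandwidth attains this rate, using the Hölder constants but no information on the dependence. It is also strongly uniformly consistent, on totally bounded subsets of the support, for every stationary ergodic process obeying the Hölder bound. If the Hölder constant is unknown, no estimator is consistent for all such processes.

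**Keywords:** ergodic data, functional data, local linear estimator, conditional distribution function, long memory, minimax rate.

**AMS Subject Classification:** 62G05; 62G20; 62M10; 62R10.

## 1 Introduction and motivations

Curves observed one after another, such as daily load or temperature profiles, are among the most common objects of functional data analysis. Prediction from such curves often goes through the conditional distribution function (CDF) of a scalar response, which yields quantiles and prediction intervals. The nonparametric theory is presented by Ferraty and Vieu [6]. For independent data, Ferraty et al. [5] obtained uniform rates, and Chagny and Roche [4] obtained minimax rates in quadratic risk.

The local linear fit used below is due to Barrientos-Marin et al. [2]. Its uniform convergence for the CDF was studied by Hebchi and Chouaf [8]. Recently, Matsuoka and Torrent [14] proved a uniform rate under geometric strong mixing, on sets of logarithmic entropy.

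For ergodic data, Ayad et al. [1], following Laib and Louani [10], state that for a fixed $y$

$$\sup_{x\in\mathcal C}|\widehat F^x(y)-F^x(y)|=O\big(h_K^{b_1}+h_J^{b_2}\big)+O_{a.co.}\Big(\sqrt{\log d_n/(n\phi(h_K))}\Big).\tag{1.1}$$

Here $\phi$ is the small ball function and $d_n$ is a covering number of $\mathcal C$ at scale $\log n/n$. Their hypothesis (H5)(iii), taken for all $y$ and with $h_J\to0$, is the Markov property

$$\mathbb P(Y_i\le y\mid X_i,\ (X_j,Y_j)_{j<i})=F^{X_i}(y).\tag{M}$$

It makes the errors martingale differences, and so it excludes even a regression model with autocorrelated noise.

Without (M), two lines of work are relevant. The first treats long-memory errors. Yang [24] showed that the quadratic minimax risk of random design regression is then the sum of the independent rate and the rate for estimating a mean. See also Kulik and Raimondo [9], Liu and Wu [13] and, for functional covariates, Bouka [3]. The second assumes ergodicity alone. Yakowitz et al. [23] constructed a uniformly consistent regression estimator on $\mathbb R^d$, given a known Lipschitz constant and with no rate. They asked for a scheme that stays consistent and also converges at the best rate when the series happens to be weakly dependent.

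The aim of this paper is to determine what becomes of (1.1) when (M) is dropped.

- Theorem 1 bounds the error of the estimator of [1], uniformly in $x$ and $y$, under the small ball, Hölder and weight conditions (A1)–(A4). The new term is an explicit series $\Delta_n$, which is zero under (M).
- Theorem 2 shows that, for $b_1\le1$, this series is unavoidable for every concave dependence profile.
- Theorem 3 gives one estimator, depending on the Hölder constants, that attains the resulting minimax rate with no entropy hypothesis. It remains consistent under ergodicity alone on totally bounded subsets of the support. This answers the question of [23] for the dependence classes considered here.
- Theorem 4 shows that knowledge of a Hölder constant cannot be dispensed with.

Several ideas are borrowed. The separation of a martingale part from a predictable part is that of Wu and Mielniczuk [22]. The series comes from Maxwell and Woodroofe [15], and the dyadic argument that bounds the predictable part from Peligrad, Utev and Wu [18]. The bandwidth rule combines the comparisons of Lepskii [11] with the use of a known bias made in [23]. Theorem 4 is a diagonal argument in the spirit of Nobel [17] and Morvai et al. [16]. To our knowledge, the matching lower bound and the resulting minimax theorem are new. Asymptotic normality is not considered.

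Section 2 defines the estimator. Section 3 contains the assumptions and results, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2 Local linear estimator construction

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic process in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $\mu$ be the law of $X_1$, and let $F^u$ be a version of the CDF of $Y_1$ given $X_1=u$. We estimate $F^x$ for $x$ in a nonempty set $\mathcal C\subset\mathcal F$, and we assume that $F^x$ is continuous for these $x$. Closed balls are denoted by $B(x,r)$.

Take measurable locating functions $\delta$ and $\rho$ with $|\delta|=d$, a kernel $K$, a distribution function $J$, and bandwidths $h=h_K\in(0,1]$ and $h_J\ge0$. Put

$$K_i(x)=K\Big(\frac{\delta(x,X_i)}h\Big),\qquad z_i(x)=\frac{\rho(X_i,x)}h,\qquad J_i(y)=J\Big(\frac{y-Y_i}{h_J}\Big),$$

with $J_i(y)=\mathbb 1_{\{Y_i\le y\}}$ when $h_J=0$. Omitting the argument $x$, let

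$$\pi_i=\frac{K_i}{\sum_{j\le n}K_j},\qquad \bar z=\sum_{i\le n}\pi_iz_i,\qquad v=\sum_{i\le n}\pi_i(z_i-\bar z)^2,\qquad v_\lambda=\max(v,\lambda),$$

where $\lambda\ge0$ is fixed. The estimator is

$$\widehat F^x(y)=\sum_{i=1}^n\pi_i\Big(1-\frac{\bar z(z_i-\bar z)}{v_\lambda}\Big)J_i(y),\tag{2.1}$$

and it is set to zero if a denominator vanishes. Its weights sum to one.

For $\lambda=0$, (2.1) is the intercept of the weighted least squares fit of $J_i(y)$ on $\rho(X_i,x)$. It is therefore exactly the estimator (2.3) of [1]. A positive $\lambda$ protects against a degenerate local design, much like the ridge of Seifert and Gasser [20]. We write $\widetilde F^x$ for (2.1) with $h_J=0$.

## 3 Main results

### 3.1 Uniform almost complete convergence

#### 3.1.1 Assumptions and notations

Let $\mathfrak F_i$ be generated by $(X_j,Y_j)_{1\le j\le i}$, and let it be trivial for $i\le0$. Let $I$ be a closed interval. Let $I_0\subset I$ lie at positive distance from $\mathbb R\setminus I$, with $I_0=\mathbb R$ if $I=\mathbb R$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the hypotheses. Probabilities involving uncountable suprema are outer probabilities.

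**Structural hypothesis:**

(A1) **On the covariates.** There are an integer $m\ge1$ and a nondecreasing $\phi>0$ with $\phi(0+)=0$ such that, for $i\ge1$, $x\in\mathcal C$ and $0<r\le1$,
$$c_0\phi(r)\le\mathbb P(X_i\in B(x,r)\mid\mathfrak F_{i-m})\le C_0\phi(r)\quad a.s.$$

**Technical and regularity conditions:**

(A2) **On the model.** Write $b=b_1>0$, and let $L,b_2>0$. For $x\in\mathcal C$ and $y,y'\in I$:

(i) $|F^u(y)-F^x(y)|\le L\,d(u,x)^b$ whenever $d(u,x)\le1$;

(ii) if $h_J>0$, then $|F^x(y)-F^x(y')|\le C|y-y'|^{b_2}$ and $\int|t|^{b_2}dJ(t)<\infty$.

(A3) **On the kernel and the locating functions.** The kernel $K$ takes values in $[0,1]$, vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. For $x,x'\in\mathcal C$ and $u\in\mathcal F$, we have $|\rho(u,x)|\le d(u,x)$ and
$$|\rho(u,x)-\rho(u,x')|+|\delta(x,u)-\delta(x',u)|\le C\,d(x,x').$$

(A4) **On the local design.** For $i\ge1$ and $x\in\mathcal C$, we have $\mathbb E[K_i(x)\mid\mathfrak F_{i-m}]\ge c\,\phi(h)$. If $\lambda=0$, then moreover
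$$\mathbb E[K_i(x)(\alpha+\beta z_i(x))^2\mid\mathfrak F_{i-m}]\ge c\,\phi(h)(\alpha^2+\beta^2)\quad\text{for all }\alpha,\beta\in\mathbb R.$$

**The dependence term.** Put $e_i(y)=\mathbb 1_{\{Y_i\le y\}}-F^{X_i}(y)$. For $2\le p\le\infty$ and $q\ge1$, define

$$\theta_{p,h}(q)=\frac1{\phi(h)}\sup\Big\|\,\mathbb E\Big[\sum_{i=t+1}^{t+q}w(X_i)e_i(y)\,\Big|\,\mathfrak F_{t+1-m}\Big]\Big\|_p .\tag{3.1}$$

The supremum is over $t\ge0$, $x\in\mathcal C$, $y\in I$ and measurable $w$ with $|w|\le\mathbb 1_{B(x,h)}$. For finite $p$, set

$$\sigma_n=\sqrt{\frac p{n\phi(h)}},\qquad \Delta_n=\sqrt{\frac pn}\sum_{j\ge0:\ 2^j\le n/p}2^{-j/2}\,\theta_{p,h}(2^j).$$

**The discretization term.** Let $0\le r\le h$, and let $\mathcal C$ be covered by balls $B(x_k,r)$, $k\le N$, with $x_k\in\mathcal C$. With $\kappa=\max(K(-1),K(1))$, put

$$g_x(u)=\frac rh\mathbb 1_{\{d(u,x)\le h+r\}}+\kappa\mathbb 1_{\{h-r<d(u,x)\le h+r\}},\qquad \omega_n=\sup_{i,\,x\in\mathcal C}\frac{\|\mathbb E[g_x(X_i)\mid\mathfrak F_{i-m}]\|_\infty}{\phi(h)}.$$

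#### 3.1.2 Comments on the hypotheses

Hypotheses (H1) and (H2)(i) of [1] give (A1) with $m=1$, as one sees by taking expectations in (H2)(i). A larger lag is useful in forecasting, where $Y_{i-1}$ may be a functional of $X_i$.

Conditions (A2) and (A3) correspond to (H3), (H4) and (H5)(i)–(ii) of [1]. The Lipschitz property of $\delta$ is made explicit here, and it is automatic if $\delta=d$. Condition (A4) is a conditional form of their (H7).

The covering number is controlled by (A1). A maximal subset of $\mathcal C$ with mutual distances greater than $r$ gives disjoint balls of radius $r/2$ and a cover by balls of radius $r$. Hence, for $r>0$, we can always take

$$N\le 1/(c_0\phi(r/2)).\tag{3.2}$$

The coefficient (3.1) measures how well a block of $q$ errors can be predicted from the past. It never exceeds $C_0q$, and it is zero under (M).

**Theorem 1.** *Assume (A1)–(A4). There are $c,C>0$ such that, whenever $n\ge2$, $p\ge\log(n^3N)$ and $\omega_n+\sigma_n\le c$,*

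$$\mathbb P\Big(\sup_{x\in\mathcal C}\sup_{y\in I_0}|\widehat F^x(y)-F^x(y)|>C\big(h^{b}+h_J^{b_2}+\omega_n+\sigma_n+\Delta_n\big)\Big)\le\frac C{n^2}.$$

*In particular, the bound holds almost completely along any sequence of such parameters.*

The weights in (2.1) depend on the whole sample, so we first reduce the error to ordinary sums. Write $P_nw=n^{-1}\sum_{i\le n}w(X_i)$ and

$$w_{0,x}(u)=K\Big(\frac{\delta(x,u)}h\Big),\qquad w_{1,x}=\frac{w_{0,x}}2\Big(1+\frac{\rho(\cdot,x)}h\Big),\qquad w_{2,x}=w_{0,x}\frac{\rho(\cdot,x)^2}{h^2}.$$

These functions take values in $[0,1]$ and vanish outside $B(x,h)$. Then

$$\widetilde F^x(y)-F^x(y)=R_0-\frac{\bar z}{v_\lambda}\big(2R_1-(1+\bar z)R_0\big),\qquad R_l=\frac{\sum_iw_{l,x}(X_i)(\mathbb 1_{\{Y_i\le y\}}-F^x(y))}{nP_nw_{0,x}}.\tag{3.3}$$

Given an integer $M\ge1$, choose for each $k$ a grid $\mathcal Y_k$ of at most $M+1$ points of $I$. The grid contains the two ends of $I$, which may be infinite, and $F^{x_k}$ increases by at most $1/M$ between neighbouring points. Put

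$$Z_k=\max_{l\in\{0,1\},\ y\in\mathcal Y_k}\Big|\frac1n\sum_{i=1}^nw_{l,x_k}(X_i)e_i(y)\Big|.$$

Theorem 1 follows from three lemmas.

**Lemma 1.** *Assume (A2)(i) and (A3). If $x\in\mathcal C\cap B(x_k,r)$, $P_nw_{0,x}>0$ and $v_\lambda(x)>0$, then*
$$\sup_{y\in I}|\widetilde F^x(y)-F^x(y)|\le\Big(1+\frac4{v_\lambda(x)}\Big)\Big(Lh^b+Lr^b+\frac1M+\frac{Z_k+CP_ng_{x_k}}{P_nw_{0,x}}\Big).$$

**Lemma 2.** *If $2\le p\le n$ and $w,y$ are as in (3.1), then*
$$\Big\|\frac1n\sum_{i=1}^n\mathbb E[w(X_i)e_i(y)\mid\mathfrak F_{i-m}]\Big\|_p\le3\phi(h)\Delta_n.$$

**Lemma 3.** *Under the conditions of Theorem 1 and with $M=n$, the following hold with probability at least $1-Cn^{-2}$, for all $x\in\mathcal C$ and $k\le N$:*
$$P_nw_{0,x}\ge c\phi(h),\quad v_\lambda(x)\ge c,\quad P_ng_{x_k}\le C\phi(h)(\omega_n+\sigma_n),\quad Z_k\le C\phi(h)(\sigma_n+\Delta_n).$$

We record two consequences.

**Corollary 1.** *Assume (A1)–(A4) and (M). Assume also that $\phi(r)\le Cr$ and that, for $x\in\mathcal C$ and $0<r\le h$,*
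$$\mathbb P(h-r<d(X_i,x)\le h+r\mid\mathfrak F_{i-m})\le Cr.\tag{3.4}$$
*Let $N=d_n$, $r=O(\log n/n)$ and $\log(nd_n)=o(n\phi(h))$. Then (1.1) holds uniformly in $y\in I_0$, with $\log(nd_n)$ in place of $\log d_n$.*

For nondecreasing $d_n$, hypothesis (H6) of [1] forces $\log(nd_n)\asymp\log d_n$, so this recovers (1.1). We point out that (A4) and (3.4) are stated conditionally on the past, whereas [1] states marginal conditions, namely (H7) and a bound on $\phi'$. Neither has to be assumed in the next corollary.

**Corollary 2.** *Assume (A1)–(A3) with $\phi(r)=r^D$. Let $K$ be continuous on $\mathbb R$ with $K(0)>0$, and let $|\rho|\ge c\,d$. Take $\lambda=0$, $h=(\log n/n)^{1/(2b+D)}$, $h_J^{b_2}=O(h^b)$ and $p=C\log n$ with $C$ large. Then the uniform error is $O_{a.co.}(h^b+\Delta_n)$. If $\theta_{\infty,h}(q)\le Cq^{1-a}$ with $0<a<1$, it is*
$$O_{a.co.}\Big((\log n/n)^{\min\{a,\ b/(2b+D)\}}\Big).\tag{3.5}$$

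### 3.2 Optimality of the rate

In Sections 3.2 and 3.3 we take $I=\mathbb R$, and $\|\cdot\|$ denotes the supremum over $\mathcal C\times\mathbb R$. Fix a law $\mu$ with $c_0\phi(r)\le\mu(B(x,r))\le C_0\phi(r)$ for $x\in\mathcal C$ and $0<r\le1$.

A *profile* is a concave nondecreasing function $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$ and $\Theta(q)/q\to0$. Let $\mathcal P(\Theta)$ be the class of stationary ergodic processes with covariate law $\mu$ that satisfy (A1), (A2)(i) and

$$\theta_{\infty,h}(q)\le\Theta(q)\qquad\text{for all }q\ge1,\ 0<h\le1.$$

For large $n$, define

$$\bar h_n=\inf\{h\le1:\ n\phi(h)h^{2b}\ge\log n\},\qquad \Delta_n^\Theta=\sqrt{\frac{\log n}n}\sum_{2^j\le n/\log n}2^{-j/2}\Theta(2^j),$$

and put $\varepsilon_n=\bar h_n^{\,b}+\Delta_n^\Theta$. Both terms tend to zero.

**Theorem 2.** *Let $0<b\le1$ and let $\Theta$ be any profile. There is $c>0$ such that, for all large $n$ and every estimator $T$,*
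$$\sup_{\mathbb P\in\mathcal P(\Theta)}\mathbb P(\|T-F\|\ge c\,\varepsilon_n)\ge\tfrac14n^{-1/2}.$$
*Suppose in addition that, for some $\gamma>0$ and all large $n$, the set $\mathcal C$ contains $n^\gamma$ points at mutual distances greater than $2\varepsilon_n^{1/b}$. Then the right-hand side can be replaced by $1/2$, with $c$ depending on $\gamma$.*

The first bound is not summable, so no rate $o(\varepsilon_n)$ holds almost completely, uniformly over the class. In particular, (3.5) is optimal for $b\le1$.

If moreover $\mu(\mathcal C)>0$, then (3.5) is also optimal in probability. Indeed, a maximal $r$-separated subset of $\mathcal C$ then has at least $\mu(\mathcal C)/(C_0r^D)$ points. Thus, on these classes, the rate for independent data survives exactly when $a\ge b/(2b+D)$.

### 3.3 Estimation under ergodicity alone

Let $\mathcal C$ be totally bounded, which (A1) implies by (3.2). Take $\lambda>0$, $K=\mathbb 1_{[-1,1]}$, $h_J=0$ and any $\rho$ with $|\rho|\le d$.

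For $j\ge0$, let $\mathcal N_j$ be a maximal subset of $\mathcal C$ with mutual distances greater than $2^{-j}$. For $x\in\mathcal C$, choose $x^{(j)}\in\mathcal N_j$ within distance $2^{-j}$ of $x$. Let $T_j(x,y)$ be the estimator (2.1) at $(x^{(j)},y)$ with bandwidth $2^{-j}$. Define

$$\tau_j=(3+4/\lambda)L2^{-jb},\qquad \hat\jmath=\max\{j\le n:\ \|T_k-T_l\|\le\tau_k+\tau_l\ \text{ for all }k,l\le j\},$$

and put $F_n^*=T_{\hat\jmath}$. This estimator uses $L$ and $b$, but not $\mu$, $\phi$, $m$ or $\Theta$.

**Theorem 3.** *(i) For every stationary ergodic process that satisfies (A2)(i) and whose covariate law has $\mathcal C$ in its support, $\|F_n^*-F\|\to0$ almost surely.*

*(ii) For every $\mu$, $\phi$, $m$ and profile $\Theta$ as in Section 3.2, there is $C$ such that, for all large $n$,*
$$\sup_{\mathbb P\in\mathcal P(\Theta)}\mathbb P(\|F_n^*-F\|>C\varepsilon_n)\le Cn^{-2}\log n.$$

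Theorems 2 and 3 together show that, for $b\le1$, the minimax almost complete rate over $\mathcal P(\Theta)$ is $\varepsilon_n$. Theorem 3 rests on the following pathwise fact.

**Lemma 4.** *If $j\le n$ and $\|T_k-F\|\le\tau_k$ for all $k\le j$, then $\|F_n^*-F\|\le3\tau_j$.*

The last result explains why $L$ must be known.

**Theorem 4.** *Let $\mu$ be as in Section 3.2 and let $x_0\in\mathcal C$. Consider the stationary ergodic processes that have independent covariates of law $\mu$, satisfy (A1) with $m=1$, and have $F^u(y)$ Lipschitz in $(u,y)$ with a constant depending on the process. No sequence of estimators converges in probability to $F^{x_0}(1/2)$ for all these processes.*

So (M) cannot simply be deleted from the hypotheses of (1.1), whatever the bandwidths are.

## 4 On some examples

The examples below are analytical, and no simulation is reported.

**Long-memory noise.** Let the $X_i$ be independent with law $\mu$, and let $Y_i=R(X_i)+\epsilon_i$ with $R$ Hölder of order $b$. Take
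$$\epsilon_i=\zeta_i+\sum_{j\ge1}j^{-1/2-a}\zeta_{i-j},\qquad 0<a<1/2,$$
where the $\zeta_i$ are independent standard normal variables, independent of the covariates. The errors are correlated, so (M) fails.

Given the covariates and innovations up to time $t$, the CDF of $\epsilon_{t+k}$ is $H_k(\cdot-W_k)$. Here $H_k$ is deterministic and 1-Lipschitz, and $W_k$ is centred normal with variance at most $Ck^{-2a}$. This CDF differs from its mean by at most $|W_k|+\mathbb E|W_k|$. Hence $\theta_{p,h}(q)\le C\sqrt p\,q^{1-a}$.

In the setting of Corollary 2, this gives $\Delta_n=O((\log n)^{a+1/2}n^{-a})$. The rate for independent data is therefore kept when $a>b/(2b+D)$.

**Geometric strong mixing.** Assume (A1), mixing coefficients at most $Ce^{-ck}$, and $p\ge\log(1/\phi(h))$. After division by $\phi(h)$, the $k$-th conditional expectation in (3.1) is bounded by $C_0$. By the covariance inequality, its $L^1$ norm is at most $Ce^{-ck}/\phi(h)$. Its $L^p$ norm is thus at most $Ce^{-ck/p}$.

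Hence $\theta_{p,h}(q)\le C\min(q,p)$ and $\Delta_n\le Cp/\sqrt n$. This is $O(\sigma_n)$ when $p\,\phi(h)=O(1)$.

**Brownian covariates.** Let $\mu$ be the Wiener measure on $C[0,1]$ with the supremum norm, and let $\mathcal C$ be the unit ball of the Cameron–Martin space. With $\phi(r)=\mu(B(0,r))$, one has $e^{-1/2}\phi(r)\le\mu(B(x,r))\le\phi(r)$ on $\mathcal C$, and $\log(1/\phi(r))\asymp r^{-2}$ (see [12]).

The set $\mathcal C$ contains all 1-Lipschitz functions vanishing at zero, so $\log d_n\ge cn/\log n$. Hypothesis (H6) of [1] therefore fails. Theorems 2 and 3 still apply. For $b\le1$ and a profile with $\Theta(q)\asymp q/(\log q)^a$ at infinity, the minimax almost complete rate is $(\log n)^{-\min\{a,\,b/2\}}$.

## Appendix

### A.1 Preliminary technical lemmas

The first two lemmas are quoted from the literature.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be martingale differences and let $p\ge2$.*

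*(i) (Freedman [7]) If $|\xi_i|\le B$ and the conditional variances sum to at most $V$, then $\mathbb P(|\sum\xi_i|>\sqrt{2Vp}+2Bp/3)\le2e^{-p}$.*

*(ii) (Rio [19]) $\|\sum\xi_i\|_p^2\le(p-1)\sum\|\xi_i\|_p^2$.*

**Lemma A.2** ([21], Chapter 2). *Let $P_0,\dots,P_H$ be laws with Kullback–Leibler divergences $\mathrm{KL}(P_k,P_0)\le A$. Every test between them has maximal error probability at least $e^{-A}/4$ if $H=1$, and at least $1-(A+\log2)/\log H$ if $H\ge2$.*

**Lemma A.3.** *Under (A3), if $x,x'\in\mathcal C$ and $d(x,x')\le r\le h$, then $|w_{l,x}-w_{l,x'}|\le Cg_{x'}$ for $l=0,1,2$.*

*Proof.* If $u$ lies in both $B(x,h)$ and $B(x',h)$, the Lipschitz conditions bound the difference by $Cr/h$. If $u$ lies in neither ball, the difference is zero.

If $u$ lies in exactly one ball, its distance to the centre of that ball is in $(h-r,h]$. The nonzero weight is then at most $\kappa+Cr/h$. In this case $h-r<d(u,x')\le h+r$, and the claim follows. □

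Both negative results use the following construction. Let $G$ be the uniform CDF on $[0,1]$, and let $\Lambda(y)=\max\{0,\min(y,1-y)\}$. For $|s|\le1/2$, the function $G+s\Lambda$ is a CDF with density $1+s$ on $[0,\frac12]$ and $1-s$ on $(\frac12,1]$. Its divergence from $G$ is at most the chi-square distance $s^2$.

**Lemma A.4.** *Let $(X_i)$ be i.i.d. with law $\mu$, let $(U_i)$ be i.i.d. uniform, and let a latent process be stationary and mixing, the three being independent. Let $s_i(u)\in[-\frac12,\frac12]$ be a fixed measurable function of $u$ and of the latent state at time $i$. Let $Y_i$ be the $U_i$-quantile of $G+s_i(X_i)\Lambda$. Then $(X_i,Y_i)$ is stationary and ergodic, (A1) holds for every $m$, and*
$$F^u=G+\mathbb E[s_1(u)]\,\Lambda.$$

*Proof.* The process is a factor of a product of mixing processes, so it is ergodic. The variable $X_i$ is independent of $\mathfrak F_{i-1}$, which gives (A1). It is also independent of the latent state and of $U_i$, which gives the formula. □

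### A.2 Proofs of main results

*Proof of Lemma 1.* Since $|\bar z|\le1$, (3.3) bounds the error by $(1+4/v_\lambda)\max(|R_0|,|R_1|)$.

Recall that $0\le w_{l,x}\le w_{0,x}$ for $l=0,1$. Replacing $F^x$ by $F^{x_k}$ in $R_l$ therefore costs at most $Lr^b$. The indicator and $F^{x_k}$ are both nondecreasing in $y$, so restricting $y$ to $\mathcal Y_k$ costs at most $1/M$.

For $y\in\mathcal Y_k$, Lemma A.3 and (A2)(i) give

$$\Big|\frac1n\sum_iw_{l,x}(X_i)\big(\mathbb 1_{\{Y_i\le y\}}-F^{x_k}(y)\big)\Big|\le CP_ng_{x_k}+Z_k+Lh^bP_nw_{0,x_k}.$$

Finally, $P_nw_{0,x_k}\le P_nw_{0,x}+CP_ng_{x_k}$ and $h\le1$. Dividing by $P_nw_{0,x}$ gives the result. □

*Proof of Lemma 2.* Write $\theta=\theta_{p,h}$, $\mathcal H_t=\mathfrak F_{t+1-m}$ and

$$U(t,q)=\frac1{\phi(h)}\mathbb E\Big[\sum_{i=t+1}^{t+q}w(X_i)e_i(y)\,\Big|\,\mathcal H_t\Big],\qquad V_j=\sum_{0\le l<\lfloor n/2^j\rfloor}U(l2^j,2^j).$$

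Then $\|U(t,q)\|_p\le\theta(q)$, and we must show that $\|V_0\|_p\le3n\Delta_n$.

Let $q=2^j\le n$. By the tower property,

$$U(t,q)+U(t+q,q)-U(t,2q)=U(t+q,q)-\mathbb E[U(t+q,q)\mid\mathcal H_t].$$

For $t=0,2q,4q,\dots$, these variables are martingale differences for the filtration $(\mathcal H_{2ql})_{l\ge0}$. Each has $L^p$ norm at most $2\theta(q)$. The difference $V_j-V_{j+1}$ is the sum of $\lfloor n/2q\rfloor$ of them and of at most one unpaired term $U(\cdot,q)$. Lemma A.1(ii) yields

$$\|V_j-V_{j+1}\|_p\le\big(\sqrt{2pn/q}+1\big)\theta(q)\le3\sqrt{pn/q}\ \theta(q).$$

Now let $q=2^{j_0}$ be the largest power of two not exceeding $n/p$. Then $n/q<2p$, so

$$\|V_{j_0}\|_p\le(n/q)\,\theta(q)\le\sqrt{2pn/q}\ \theta(q).$$

Adding this to the bounds for $j<j_0$ completes the proof. □

*Proof of Lemma 3.* Write $\phi=\phi(h)$. Since $\phi\le1/c_0$, taking $c$ small ensures that $p\le n$, $\sigma_n\le1$ and $\omega_n\le1$.

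Consider the following sequences $(\xi_i)$, for $k\le N$:

- $w_{l,x_k}(X_i)$, for $l=0,1,2$;
- $g_{x_k}(X_i)/2$;
- $w_{l,x_k}(X_i)e_i(y)$, for $l=0,1$ and $y\in\mathcal Y_k$.

There are at most $8Nn$ of them. Each is adapted, is bounded by one, and satisfies $\mathbb E[\xi_i^2\mid\mathfrak F_{i-m}]\le C\phi$. Along each residue class modulo $m$, the variables $\xi_i-\mathbb E[\xi_i\mid\mathfrak F_{i-m}]$ are martingale differences. By Lemma A.1(i),

$$\Big|\frac1n\sum_{i=1}^n\big(\xi_i-\mathbb E[\xi_i\mid\mathfrak F_{i-m}]\big)\Big|\le C\phi\,\sigma_n\tag{A.1}$$

except with probability $2me^{-p}$.

For sequences of the third type, Lemma 2 and Markov's inequality bound the average of the conditional expectations by $3e\phi\Delta_n$, except with probability $e^{-p}$. The total exceptional probability is at most $CNne^{-p}\le Cn^{-2}$. Outside the exceptional event, the bounds on $Z_k$ and $P_ng_{x_k}$ hold.

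Let $x\in\mathcal C\cap B(x_k,r)$. By Lemma A.3 and (A.1), for $l=0,1,2$,

$$\Big|P_nw_{l,x}-\frac1n\sum_i\mathbb E[w_{l,x_k}(X_i)\mid\mathfrak F_{i-m}]\Big|\le C\phi\,(\omega_n+\sigma_n).$$

If $\omega_n+\sigma_n$ is small enough, (A1) and (A4) give $c\phi\le P_nw_{0,x}\le C\phi$.

For $\lambda>0$ we have $v_\lambda\ge\lambda$. For $\lambda=0$, consider the matrix

$$S=\frac1n\sum_iK_i(x)\,(1,z_i(x))^{\top}(1,z_i(x)).$$

Its entries are $P_nw_{0,x}$, $2P_nw_{1,x}-P_nw_{0,x}$ and $P_nw_{2,x}$. The preceding estimate and (A4) show that its smallest eigenvalue is at least $c\phi$. Hence $v=\det S/(P_nw_{0,x})^2\ge c$. □

*Proof of Theorem 1.* Work on the event of Lemma 3. Since $r\le h$ and $1/n\le C\sigma_n$, Lemma 1 gives

$$\sup_{x\in\mathcal C,\ y\in I}|\widetilde F^x(y)-F^x(y)|\le C(h^b+\omega_n+\sigma_n+\Delta_n).$$

This proves the theorem for $h_J=0$.

For $h_J>0$, we have $\widehat F^x(y)=\int\widetilde F^x(y-h_Jt)\,dJ(t)$. Let $y\in I_0$. Where $y-h_Jt\in I$, we use the last display and (A2)(ii), which adds $Ch_J^{b_2}$. The remaining values of $t$ have $J$-mass at most $Ch_J^{b_2}$, by Markov's inequality. On them $|\widetilde F^x|\le1+2/v_\lambda\le C$. □

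*Proof of Corollary 1.* Take $p=3\log(nd_n)$. Then $\sigma_n\to0$, and $\Delta_n=0$ by (M). Also $r/h\le Cr/\phi(h)\to0$. By (A1) and (3.4), $\omega_n\le Cr/\phi(h)=O(\sigma_n^2)$. Theorem 1 applies. □

*Proof of Corollary 2.* We first check (A4). Choose $s\in(0,1]$ with $K\ge c$ on $[-s,s]$, and $s'<s$ with $C_0s'^D\le c_0s^D/2$. Let $|\rho|\ge c_\rho d$ with $c_\rho\le1$.

The ring $\{s'h<d(\cdot,x)\le sh\}$ and the ball $B(x,c_\rho s'h/2)$ are disjoint, and each has conditional probability at least $ch^D$. Values $z$ and $z'$ of $\rho(\cdot,x)/h$ on these two sets lie in $[-1,1]$ and differ by at least $c_\rho s'/2$. Therefore
$$(\alpha+\beta z)^2+(\alpha+\beta z')^2\ge c(\alpha^2+\beta^2),$$
and (A4) follows.

Now take $r=h^{1+b}$. As $\kappa=0$, we have $\omega_n\le Ch^b$. By (3.2), $p=C\log n$ is admissible, and then $\sigma_n\le Ch^b$. This proves the first claim.

If $\theta_{\infty,h}(q)\le Cq^{1-a}$, then $\Delta_n\le C(\log n/n)^a$ for $a<1/2$. For $a\ge1/2$, we have $\Delta_n\le C(\log n)^{3/2}n^{-1/2}=o(h^b)$. □

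*Proof of Theorem 2.* For the first assertion, take $H=1$, any $x_1\in\mathcal C$ and $\beta=1/2$. For the second, let $x_1,\dots,x_H$ be the $H\ge n^\gamma$ separated points, and take $\beta=\min(1/2,\gamma/4)$.

We construct processes $P_0,\dots,P_H\in\mathcal P(\Theta)$ with two properties:

(a) the divergence of the $n$-sample under $P_k$ from that under $P_0$ is at most $\beta\log n$;

(b) for $k\ge1$, $F^{x_k}(1/2)\ge1/2+c\varepsilon_n$ under $P_k$, whereas $F^{x_k}(1/2)=1/2$ under every other $P_l$.

By (b), an estimator with error less than $c\varepsilon_n/2$ identifies the process. Both assertions then follow from (a) and Lemma A.2.

For a radius $\varrho\le\varepsilon_n^{1/b}$, put $\psi_k(u)=\max\{0,1-d(u,x_k)/\varrho\}$. These functions have disjoint supports. Since $b\le1$, they satisfy $|\psi_k(u)-\psi_k(u')|\le(d(u,u')/\varrho)^b$. We use Lemma A.4, with a small constant $c_1\le L$.

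*Case 1: $\bar h_n^{\,b}\ge\Delta_n^\Theta$.* Take $\varrho=\bar h_n/2$. Let $s_i=0$ under $P_0$, and $s_i=c_1\varrho^b\psi_k$ under $P_k$. The data are independent, so $\theta_{\infty,h}=0$. Conditions (A2)(i) and (b) are immediate. As $\varrho<\bar h_n$, the divergence is at most

$$nc_1^2\varrho^{2b}C_0\phi(\varrho)\le c_1^2C_0\log n.$$

This gives (a) for small $c_1$.

*Case 2: $\bar h_n^{\,b}<\Delta_n^\Theta$.* Take $\varrho=(\Delta_n^\Theta)^{1/b}$. The idea is to drive all time scales by the same Gaussian sequence. A single small shift of that sequence then moves every scale in the same direction.

*Step 1: decomposition of the profile.* Let $2^\ell$ be the largest power of two not exceeding $n/\log n$. Let $\widetilde\Theta$ interpolate $\Theta$ linearly at $0,1,2,4,\dots,2^\ell$, and be constant afterwards. It is concave and $\widetilde\Theta\le\Theta$. If $t_j\ge0$ is the drop of its slope at $2^j$, then

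$$\widetilde\Theta(q)=\sum_{j=0}^\ell t_j\min(q,2^j),\qquad\sum_{j=0}^\ell t_j=\Theta(1).$$

For each $j\le\ell$, the sum $\sum_{l=0}^\ell2^{-l/2}\min(2^l,2^j)$ lies between $2^{j/2}$ and $6\cdot2^{j/2}$. Therefore

$$\frac{\Delta_n^\Theta}6\le\sqrt{\frac{\log n}n}\sum_{j=0}^\ell t_j2^{j/2}\le\Delta_n^\Theta.\tag{A.2}$$

*Step 2: the processes.* Let $\zeta_i^{(l)}$, for $i\in\mathbb Z$ and $1\le l\le H$, be independent normal variables of variance one. Under $P_k$, their mean is $\eta=\sqrt{\beta\log n/n}$ if $l=k$, and zero otherwise. Put

$$\xi_i^{(l)}=\sum_{j=0}^\ell t_j\operatorname{sign}\big(\zeta_i^{(l)}+\dots+\zeta_{i-2^j+1}^{(l)}\big),\qquad s_i(u)=c_1\sum_{l=1}^H\psi_l(u)\,\xi_i^{(l)}.$$

The latent process is finitely dependent, and $|s_i|\le c_1\Theta(1)\le1/2$ for small $c_1$.

*Step 3: separation and smoothness.* Let $\Phi$ be the standard normal CDF. Under $P_k$ with $k\ge1$, the mean of $\xi_i^{(k)}$ is

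$$\nu=\sum_{j=0}^\ell t_j\big(2\Phi(\eta2^{j/2})-1\big),$$

and the other $\xi_i^{(l)}$ are centred. We have $\eta2^{j/2}\le1$, and $0.48z\le2\Phi(z)-1\le z$ on $[0,1]$. So (A.2) gives

$$0.08\sqrt\beta\,\Delta_n^\Theta\le\nu\le\Delta_n^\Theta.$$

By Lemma A.4, $F^u=G+c_1\nu\psi_k(u)\Lambda$ under $P_k$, and $F^u=G$ under $P_0$. The lower bound on $\nu$ gives (b). The upper bound reads $\nu\le\varrho^b$, which gives (A2)(i).

*Step 4: dependence.* Let $\mathcal G_t\supset\mathfrak F_t$ be generated by all $X_i$, $U_i$ and $\zeta_i^{(l)}$ with $i\le t$. For $i>t$,

$$\mathbb E[w(X_i)e_i(y)\mid\mathcal G_t]=c_1\Lambda(y)\sum_{l=1}^H\Big(\int w\psi_l\,d\mu\Big)\big(\mathbb E[\xi_i^{(l)}\mid\mathcal G_t]-\mathbb E\xi_i^{(l)}\big).$$

The $j$-th sign in $\xi_i^{(l)}$ is independent of $\mathcal G_t$ once $i-t\ge2^j$. Hence

$$\sum_{i=t+1}^{t+q}\big|\mathbb E[\xi_i^{(l)}\mid\mathcal G_t]-\mathbb E\xi_i^{(l)}\big|\le2\sum_{j=0}^\ell t_j\min(q,2^j)\le2\Theta(q).$$

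If $|w|\le\mathbb 1_{B(x,h)}$, then $\sum_l\int|w|\psi_l\,d\mu\le C_0\phi(h)$. Also $\Lambda\le1/2$. Conditioning further on $\mathfrak F_{t+1-m}$ gives $\theta_{\infty,h}(q)\le c_1C_0\Theta(q)$, which is at most $\Theta(q)$ for small $c_1$.

*Step 5: information.* The sample is a fixed function of $(X_i,U_i)_{i\le n}$ and of the $\zeta_i^{(l)}$ with $2-2^\ell\le i\le n$. Passing from $P_0$ to $P_k$ shifts at most $2n$ of these normal variables by $\eta$. The divergence is therefore at most $n\eta^2=\beta\log n$, which is (a). □

*Proof of Lemma 4.* By the triangle inequality, $j$ belongs to the set that defines $\hat\jmath$. Thus $\hat\jmath\ge j$, and

$$\|F_n^*-F\|\le\|T_{\hat\jmath}-T_j\|+\|T_j-F\|\le\tau_{\hat\jmath}+2\tau_j\le3\tau_j.\qquad\square$$

*Proof of Theorem 3.* We apply Lemmas 1 and 3 with $\mathcal N_j$ in place of $\mathcal C$, with $h=2^{-j}$ and $r=0$. Every point is then its own centre. So $g_x=0$, $\omega_n=0$, and the Lipschitz conditions on $\delta$ and $\rho$ are not used. Passing from $x$ to $x^{(j)}$ costs at most $L2^{-jb}$. Provided the denominators are positive, Lemma 1 gives

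$$\|T_j-F\|\le\Big(2+\frac4\lambda\Big)L2^{-jb}+\Big(1+\frac4\lambda\Big)\Big(\frac1M+\max_{x_k\in\mathcal N_j}\frac{Z_k}{P_nw_{0,x_k}}\Big).\tag{A.3}$$

(i) Fix $j$ and $M$. Only finitely many averages appear in (A.3), and $\mathbb E[w(X_1)e_1(y)]=0$. By Birkhoff's theorem, almost surely $Z_k\to0$ and $P_nw_{0,x_k}\to\mu(B(x_k,2^{-j}))>0$.

Letting $M\to\infty$, we obtain $\limsup_n\|T_j-F\|<\tau_j$ for every $j$, almost surely. By Lemma 4, $\limsup_n\|F_n^*-F\|\le3\tau_j$ for every $j$. Since $\tau_j\to0$, this proves (i).

(ii) For the uniform kernel and $\lambda>0$, (A4) follows from (A1). Since $\phi\le1/c_0$, we have $\bar h_n^{\,2b}\ge c_0\log n/n$. So there are $O(\log n)$ indices $j$ with $2^{-j}\ge4\bar h_n$. For each of them and for large $n$,

$$\phi(2^{-j-1})\ge\phi(2\bar h_n)\ge\frac{\log n}{n(2\bar h_n)^{2b}}\ge\frac1n.$$

By (3.2), $\mathcal N_j$ has at most $n/c_0$ points, so $p=5\log n$ is admissible. With this choice, $\sigma_n\le C\bar h_n^{\,b}$ and $\Delta_n\le\sqrt5\,\Delta_n^\Theta$.

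Combine Lemma 3 with (A.3) for $M=n$. With probability at least $1-Cn^{-2}\log n$, for all these $j$,

$$\|T_j-F\|\le(2+4/\lambda)L2^{-jb}+C_1\varepsilon_n.$$

Let $j^*$ be the largest $j$ with $2^{-jb}\ge\max(4^b,C_1/L)\,\varepsilon_n$. For large $n$, this index exists and is at most $n$. Every $j\le j^*$ satisfies $2^{-j}\ge4\bar h_n$, and hence $\|T_j-F\|\le\tau_j$ on the event above. Lemma 4 gives $\|F_n^*-F\|\le3\tau_{j^*}\le C\varepsilon_n$. No constant depends on the particular process in $\mathcal P(\Theta)$. □

*Proof of Theorem 4.* Suppose that a sequence $\widehat t_n$ is consistent for all the processes described.

We shall choose radii $1=\varrho_1>\varrho_2>\dots$ and numbers $f_l\in(0,1/2]$. Put $B_l=B(x_0,\varrho_l)$ and $\psi_l(u)=\max\{0,1-d(u,x_0)/\varrho_l\}$. Let $(S_i^{(l)})_i$, $l\ge1$, be independent stationary symmetric Markov chains on $\{-1,1\}$, where the $l$-th chain changes sign with probability $f_l$. Their product is mixing.

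Using Lemma A.4, define the following processes on one probability space.

- Under $P_\infty$, $s_i(u)=S_i^{(l)}\psi_l(u)/2$ on $B_l\setminus B_{l+1}$ for every $l$, and $s_i(u)=0$ elsewhere.
- Under $P_k$, $s_i$ is as under $P_\infty$ outside $B_k$, and $s_i=\psi_k/2$ on $B_k$.

Then $F^u=G$ under $P_\infty$, and $F^u=G+\psi_k(u)\Lambda/2$ under $P_k$. All these processes belong to the class. The target $F^{x_0}(1/2)$ equals $1/2$ under $P_\infty$ and $3/4$ under $P_k$.

The process $P_k$ depends only on $\varrho_1,\dots,\varrho_k$ and $f_1,\dots,f_{k-1}$, so the parameters can be chosen inductively. By consistency, there is $n_k>n_{k-1}$ with $P_k(\widehat t_{n_k}>5/8)\ge0.9$. Then choose $f_k\le1/(10n_k)$, and $\varrho_{k+1}<\varrho_k$ with $n_k\,\mu(B_{k+1})\le0.1$.

The first $n_k$ observations under $P_k$ and $P_\infty$ coincide if $S_i^{(k)}=1$ and $X_i\notin B_{k+1}$ for all $i\le n_k$. This event has probability at least $0.45-0.1=0.35$. Hence

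$$P_\infty(\widehat t_{n_k}>5/8)\ge0.35-0.1=0.25\qquad\text{for every }k.$$

This contradicts the convergence of $\widehat t_n$ to $1/2$ under $P_\infty$. □
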